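\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}[section]
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\eps}{\varepsilon}

\title{A short derivation of the matching prior for empirical Bayes interval estimation of small area means}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under the two-level normal model of small area estimation, an interval for an area mean has both a sampling coverage and a posterior coverage. Sen, Hirose and Lahiri (2025) identified the unique prior on the variance component for which two second-order correct empirical Bayes intervals have expected posterior coverage $1-\alpha+o(m^{-1})$, where $m$ counts the areas. We give a short, self-contained proof of their theorem and of the posterior expansion on which it rests. One maximal inequality controls the likelihood equation on the whole half-line, and one integration by parts gives the expansion for both intervals. The proof needs neither a Laplace expansion nor a second-order expansion of any variance estimator. It also bounds the remainder in mean, and improves the matching error to $O(m^{-3/2})$.
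\end{abstract}

\section{Introduction}

Survey estimates for small areas are often too variable to be used alone, and are combined with auxiliary data through a hierarchical model. The standard choice is the model of \citet{FH}: for $j=1,\dots,m$,
\begin{align}
\text{Level 1:}\quad & y_j\mid\theta_j\stackrel{\rm ind}{\sim}N(\theta_j,D_j),\label{L1}\\
\text{Level 2:}\quad & \theta_j\mid\beta,A\stackrel{\rm ind}{\sim}N(x_j^\top\beta,A).\label{L2}
\end{align}
The sampling variances $D_j$ and covariates $x_j\in\mathbb R^p$ are known, while $\beta\in\mathbb R^p$ and $A>0$ are not. An empirical Bayes (EB) analysis estimates $(\beta,A)$. A hierarchical Bayes analysis adds
\begin{equation}
\text{Level 3:}\quad (\beta,A)\text{ has prior density proportional to }\pi(A).\label{L3}
\end{equation}

\citet{SHL}, henceforth SHL, asked which $\pi$ allows an empirical Bayes confidence interval (EBCI) for $\theta_i$ to be read as a credible interval. Their main theorem (their Theorem 2) gives the answer
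\begin{equation}
\pi_*(A)=A\,(A+D_i)\sum_{j=1}^m(A+D_j)^{-2}.\label{star}
\end{equation}
This article gives a simpler proof of that theorem.

\section{Existing literature}

We recall the two intervals and the earlier matching priors, and then describe the new argument.

\subsection{Interval estimation of small area means}\label{sec:int}

Fix an area $i$ and a level $\alpha\in(0,1)$. Let $\Phi$ and $\phi$ be the standard normal distribution function and density, and let $z=\Phi^{-1}(1-\alpha/2)$. From now on $A$ is the true variance and $a>0$ is a running value. Put $y=(y_1,\dots,y_m)^\top$ and $X=(x_1,\dots,x_m)^\top$, and define the following functions of $a$:
\begin{gather*}
V=\operatorname{diag}(a+D_1,\dots,a+D_m),\qquad S=\tr V^{-2},\qquad B=\frac{D_i}{a+D_i},\\
\bar\beta=(X^\top V^{-1}X)^{-1}X^\top V^{-1}y,\qquad r_j=x_j^\top(X^\top V^{-1}X)^{-1}x_j,\\
\mu=(1-B)y_i+Bx_i^\top\bar\beta,\qquad \sigma=\sqrt{aB},\qquad \delta=\sqrt{\sigma^2+B^2r_i}.
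\end{gather*}
The residual likelihood is
\[
L(a)=|V|^{-1/2}\,|X^\top V^{-1}X|^{-1/2}\exp\{-\tfrac12(y-X\bar\beta)^\top V^{-1}(y-X\bar\beta)\}.
\]
Its maximizer $\hat A$ is the residual maximum likelihood (REML) estimator.

The interval $I^{\rm N}$ of \citet{H} and the interval $I^{\rm YL}$ of \citet{YL} both have the form
\begin{equation}
I:\quad \mu(t)\pm z\,s(t),\qquad t=\arg\max_{a>0}h(a)L(a),\label{I}
\end{equation}
where the adjustment factor $h$ is determined, up to a constant multiple, by
\begin{equation}
\frac{h'}{h}=\frac{2}{a+D_i}+\frac{(1+z^2)B}{4a}+\frac{\tau\,r_iS}{2}.\label{h}
\end{equation}
For $I^{\rm N}$ one takes $(s,\tau)=(\delta,0)$, and for $I^{\rm YL}$ one takes $(s,\tau)=(\sigma,1)$. When there is no unique maximizer, we allow any measurable choice of $t>0$.

Under their regularity conditions, those authors proved that
\begin{equation}
P(\theta_i\in I\mid\beta,A)=1-\alpha+O(m^{-3/2}).\label{EB}
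\end{equation}
As in SHL, this fact gives the matching criterion below its meaning. It plays no part in our proofs.

\subsection{Matching priors in small area estimation}

For a common mean and a common sampling variance $D$, \citet{DGM} obtained the prior $A/(A+D)$ by matching quantiles of $\theta_i$. In the general model, \citet{DRS} matched the expected posterior variance with the mean squared error and obtained $(A+D_i)^2S(A)$. \citet{HL} associated the prior $(A+D_i)S(A)h(A)$ with a general adjustment factor $h$. The product $Sh$ appears in our argument too.

SHL call $\pi$ a \emph{matching prior} for $I$ if, for every $(\beta,A)$,
\begin{equation}
E\big[P^\pi(\theta_i\in I\mid y)\big]=1-\alpha+o(m^{-1}).\label{match}
\end{equation}
Here $P^\pi(\cdot\mid y)$ is the posterior under Levels 1--3, and $E$ is expectation under Levels 1--2. By \eqref{EB}, the expected posterior coverage then agrees with the EB coverage up to $o(m^{-1})$.

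The proof in SHL, the only one known to us, works around the REML estimator. It splits the posterior coverage into six terms and applies the Laplace expansion of \citet{DRS}. It then passes from $\hat A$ to $t$ through an expansion of $t-\hat A$ due to \citet{HL}. Finally, it splits the resulting random coefficient into seven terms in order to take expectations.

\subsection{Our contribution}

We work at $t$, the estimator from which the interval is built. There the adjusted score vanishes and the interval is exactly centred. The proof has three steps.
\begin{itemize}
\item[Step 1.] The normalized score $U=-2(\log hL)'/S$ is close to the straight line $a-A$. This locates both $t$ and the posterior mass.
\item[Step 2.] For a smooth function $f$, write $f-f(t)=Ug$ and integrate by parts. This expresses the posterior mean of $f$ through $f(t)$, $f'(t)$ and $f''(t)$.
\item[Step 3.] Take $f(a)$ to be the posterior coverage given $a$, and compute these three numbers.
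\end{itemize}
A single random variable controls all the errors, so expectations can be taken at once. The only external results used are elementary facts and Doob's maximal inequality.

The ingredients have precedents. Conditioning on $a$ is also the first step of SHL. Integration by parts, in the form of Stein's identity, was used to obtain integrable posterior expansions by \citet{W} and \citet{WW}. They first transform the likelihood to normal form, whereas we divide by the score. Centring at the mode of a modified likelihood is familiar from \citet{TK}. In Step 1 we order the variances and combine monotone weights with a maximal inequality, a device used in shrinkage estimation by \citet{Li} and \citet{XKB}.

Section \ref{sec:not} lists the assumptions. Section \ref{sec:exp} states the expansion, Section \ref{sec:prior} the matching theorem, and Section \ref{sec:sp} two special cases. A brief discussion follows in Section \ref{sec:dis}. The theorems are proved in Appendix \ref{appA}, from three lemmas proved in Appendix \ref{appB}.

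\section{Notations and regularity conditions}\label{sec:not}

A prime denotes a derivative in $a$. In addition to the notation of Section \ref{sec:int}, we use
\[
\eta=\frac{\sigma'}{\sigma}=\frac{B}{2a},\qquad
\rho=\frac{\pi'}{\pi},\qquad
\rho_*=\frac{\pi_*'}{\pi_*}=\frac1a+\frac1{a+D_i}+\frac{S'}{S},\qquad
Z=\frac{y_i-x_i^\top\beta}{\sqrt{A+D_i}}.
\]
Under Levels 1--2, $Z$ is standard normal. The conditions are as follows.
\begin{enumerate}
\item[C1:] The dimension $p$ is fixed, $X$ has rank $p$, and $\max_j x_j^\top(X^\top X)^{-1}x_j=O(m^{-1})$.
\item[C2:] The $D_j$ lie in a fixed compact subset of $(0,\infty)$, and $A\in(0,\infty)$ is fixed.
\item[C3:] The prior $\pi$, which may depend on $m$, is positive and twice differentiable on $(0,\infty)$. On every compact subset, $\rho$ and $\rho'$ are bounded uniformly in $m$. For some fixed $\kappa\ge0$,
\[
\int_0^\infty(1+a)^{-\kappa}\,\frac{\pi(a)}{\pi(1)}\,da=O(1).
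\]
\end{enumerate}

\begin{remark}\textbf{[Comparison with the conditions of SHL]}
Conditions C1 and C2 are contained in their R3--R5. Condition C3 specifies the competing priors, which the statements of their theorems leave implicit. Their proof uses bounds on $\rho$ and $\rho'$ over all of $(0,\infty)$ (their R7). We need only local bounds, and this admits $\pi_*$ itself, for which $\rho_*(a)\sim1/a$ near zero. For a prior free of $m$, the integral condition says only that the posterior is proper for some $m$; see \eqref{Lsize}. The smoothness requirement is relaxed further in Remark \ref{rem:C1}.
\end{remark}

\section{Expansion of posterior coverage and its expectation}\label{sec:exp}

The following expansion covers both intervals and every area.

\begin{theorem}\label{T1}
Assume C1--C3, and let $I$ be $I^{\rm N}$ or $I^{\rm YL}$. With all functions evaluated at $A$,
\begin{equation}
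P^\pi(\theta_i\in I\mid y)=1-\alpha+\frac{2z\phi(z)B}{AS}\Big[\rho_*-\rho+\frac{1-Z^2}{A+D_i}\Big]+R,\label{main}
\end{equation}
where $E|R|=O(m^{-3/2})$. Consequently,
\begin{equation}
E\big[P^\pi(\theta_i\in I\mid y)\big]=1-\alpha+\frac{2z\phi(z)B}{AS}\,(\rho_*-\rho)+O(m^{-3/2}).\label{mean}
\end{equation}
If $(\beta,A)$ is replaced by $(\bar\beta(\hat A),\hat A)$ on the right of \eqref{main}, then \eqref{main} holds with $R=O_p(m^{-3/2})$.
\end{theorem}

The proof is in Appendix \ref{appA}.

\begin{remark}\textbf{[The form given by SHL]}
For $I^{\rm N}$, SHL write the bracket in \eqref{main} as
\[
\frac{h'}{h}-\frac12\Big\{\Big(\frac B2-2\Big)\frac1A+4\,\frac{\tr V^{-3}}{\tr V^{-2}}\Big\}-\rho-\frac{Z^2}{A+D_i}-\frac{z^2B}{4A},
\]
evaluated at $(\bar\beta(\hat A),\hat A)$. The two brackets are equal, by \eqref{h} and $S'=-2\tr V^{-3}$. The last assertion of Theorem \ref{T1} is therefore their Theorem 1, with $O_p(m^{-3/2})$ in place of $o_p(m^{-1})$.
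\end{remark}

\section{The matching prior and its propriety}\label{sec:prior}

\subsection{Matching prior}

The main theorem can now be read from \eqref{mean}.

\begin{theorem}\label{T2}
Assume C1 and C2, and let $I$ be $I^{\rm N}$ or $I^{\rm YL}$.
\begin{enumerate}
\item[(i)] The prior $\pi_*$ satisfies C3 and is a matching prior, with error $O(m^{-3/2})$ in \eqref{match}.
\item[(ii)] For $\pi$ satisfying C3, the term of order $m^{-1}$ in \eqref{mean} vanishes for all $A$ if and only if $\pi\propto\pi_*$.
\item[(iii)] A prior satisfying C3 is a matching prior if and only if $\rho(A)-\rho_*(A)\to0$ for every $A$. In that case, with the normalization $\pi(1)=\pi_*(1)$, we have $\pi(A)/\pi_*(A)\to1$ for every $A$.
\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{appA}.

\begin{remark}\textbf{[Meaning of uniqueness]}
Part (ii) is uniqueness in the sense of SHL. Part (iii) describes the freedom that remains because priors may depend on $m$. For example, the criterion \eqref{match} cannot distinguish $\pi_*(a)$ from $(1+a)^{1/m}\pi_*(a)$.
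\end{remark}

\subsection{Propriety}

For completeness we also recover Theorem 3 of SHL, by essentially their argument.

\begin{theorem}\label{T3}
Suppose that $X$ has rank $p$ and that all $D_j>0$. The posterior under $\pi_*$ is proper if and only if $m>p+2$.
\end{theorem}

\section{Special cases}\label{sec:sp}

\subsection{Model without covariates}

If Level 2 has mean zero, the proofs apply with $p=0$, on reading $x_j^\top\bar\beta$ and $r_j$ as zero. The two intervals coincide, the matching prior is still \eqref{star}, and the posterior is proper for $m>2$.

\subsection{Balanced case}

If all $D_j=D$, then $\pi_*(A)\propto A/(A+D)$, which is the prior of \citet{DGM}. For the flat prior, \eqref{mean} gives the over-coverage $2z\phi(z)D^2/(mA^2)+O(m^{-3/2})$, whose leading term was found by SHL.

\section{Discussion}\label{sec:dis}

The proof accounts for the shape of $\pi_*$. The factor $S$ is the normalization that makes the score nearly linear. The factor $A(A+D_i)$ is proportional to $1/\eta$, where $\eta$ is, to leading order, the relative rate at which the interval widens with $A$. The two intervals share a prior because the extra term in the adjustment factor of $I^{\rm YL}$ restores the coverage lost by using $\sigma$ in place of $\delta$.

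SHL state without proof that their $o_p(m^{-1})$ remainder has expectation $o(m^{-1})$, and they use negative moments of $\hat A$ (their R6) to average the leading term. Here the remainder is bounded in mean, and the leading term of \eqref{main} contains no estimator, so no such moments arise.

\appendix

\section{Appendix: Proof of theorems}\label{appA}

Neither side of \eqref{main} changes if we subtract $X\beta$ from $y$ and $\theta$, multiply $X$ on the right by an invertible matrix, or relabel the areas. We may therefore assume that
\[
\beta=0,\qquad X^\top X=mI_p,\qquad D_1\le\dots\le D_m .
\]
Then C1 says that the $x_j$ are bounded. The vectors $\zeta_j=(y_j^2-A-D_j,\;y_jx_j^\top)$ are independent and centred, with bounded fourth moments. Put
\[
\eps=\frac1{\sqrt m}+\frac1m\max_{n\le m}\Big|\sum_{j\le n}\zeta_j\Big|,\qquad \Omega=\{\eps\le\eps_0\},\qquad K=[A/4,4A],
\]
where $\eps_0>0$ is a sufficiently small constant. Doob's inequality gives
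\[
E\max_{n\le m}\Big|\sum_{j\le n}\zeta_j\Big|^4\le(4/3)^4\,E\Big|\sum_{j\le m}\zeta_j\Big|^4=O(m^2),
\]
and hence
\begin{equation}
E\eps^4=O(m^{-2}),\qquad P(\Omega^c)=O(m^{-2}).\label{eps}
\end{equation}

In what follows $m$ is large. Constants in $O(\cdot)$ and $\asymp$, and the positive constants $c,c',C$, depend only on $A,\alpha,p$ and the bounds in C1--C3. In particular, they do not depend on $y$, $m$ or $a$. Let
\[
U=-\frac2S(\log hL)',\qquad w=\frac{\pi L}{\int_0^\infty\pi L},\qquad \lambda=\Big(\log\frac{\pi}{Sh}\Big)'=\rho-\frac{S'}S-\frac{h'}h .
\]
Thus $w$ is the posterior density of the variance component. The next three lemmas are deterministic statements about $y\in\Omega$. They are proved in Appendix \ref{appB}.

\begin{lemma}\textbf{[The score is nearly linear]}\label{lem1}
On $\Omega$ the following hold, for $h$ as in \eqref{h} and also for $h=1$.
\begin{enumerate}
\item[(i)] On $K$ we have $U-(a-A)=O(\eps)$, $\bar\beta=O(\eps)$ and $r_j=O(m^{-1})$. The same bounds hold for the first three derivatives of these functions.
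\item[(ii)] We have $U(a)\le-A/4$ for $a\le A/2$, and $U(a)\ge a/4$ for $a\ge2A$.
\item[(iii)] The function $hL$ has a unique maximizer $t$. It satisfies $t\in K$, $U(t)=0$ and $t=A+O(\eps)$.
\end{enumerate}
\end{lemma}

\begin{lemma}\textbf{[Posterior tails]}\label{lem2}
On $\Omega$, $\int_{(0,\infty)\setminus K}w+w(A/4)+w(4A)=O(e^{-cm})$.
\end{lemma}

\begin{lemma}\textbf{[Posterior means]}\label{lem3}
Let $f:(0,\infty)\to[0,1]$ be smooth, with $|f'|,|f''|,|f'''|\le M$ on $K$ for some $M\ge1$. On $\Omega$,
\[
\int_0^\infty fw=f(t)+\frac{f''(t)+2\lambda(A)f'(t)}{S(A)}+O\Big(\frac{M\eps}{m}\Big).
\]
\end{lemma}

\begin{proof}[\textbf{Proof of Theorem \ref{T1}}]
Given $a$ and $y$, the regression coefficient has law $N(\bar\beta,(X^\top V^{-1}X)^{-1})$, and so $\theta_i$ has law $N(\mu(a),\delta(a)^2)$. The posterior coverage is therefore $\int fw$, where
\[
f=\Phi(v+u)+\Phi(v-u)-1,\qquad v(a)=\frac{z\,s(t)}{\delta(a)},\qquad u(a)=\frac{\mu(t)-\mu(a)}{\delta(a)}.
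\]
Since $u(t)=0$, at the point $a=t$ we have
\begin{equation}
f=2\Phi(v)-1,\qquad f'=2\phi(v)v',\qquad f''=2\phi(v)\big(v''-vv'^2-vu'^2\big).\label{fder}
\end{equation}

Suppose that $y\in\Omega$. By Lemma \ref{lem1}(i), $\delta=\sigma+O(m^{-1})$ and $\mu=(1-B)y_i+O(\eps)$ on $K$, and these estimates may be differentiated three times. Thus Lemma \ref{lem3} applies with $M=C(1+|y_i|)^3$.

The definitions give
\[
\delta^2=\sigma^2(1+2\eta r_i),\qquad \sigma\Big(\frac1\sigma\Big)''=\eta^2-\eta'=\eta\Big(\frac2a-\eta\Big),\qquad \frac{B'^2}{\sigma^2}=\frac{2\eta}{(a+D_i)^2}.
\]
From here on, functions written without an argument are evaluated at $A$. As $t=A+O(\eps)$, we obtain
\begin{align*}
v(t)&=z-\tau z\eta r_i+O(\eps/m), & v'(t)&=-z\eta+O(\eps),\\
v''(t)&=z\eta\,(2/A-\eta)+O(\eps), & u'(t)^2&=2\eta Z^2/(A+D_i)+O(M\eps).
\end{align*}
Substitution in \eqref{fder} gives
\[
f(t)=1-\alpha-2\tau z\phi(z)\eta r_i+O(\eps/m)
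\]
and
\begin{align*}
f''(t)+2\lambda f'(t)
&=4z\phi(z)\eta\Big[\frac1A-\frac{(1+z^2)\eta}{2}-\frac{Z^2}{A+D_i}-\lambda\Big]+O(M\eps)\\
&=4z\phi(z)\eta\Big[\rho_*-\rho+\frac{1-Z^2}{A+D_i}+\frac{\tau r_iS}{2}\Big]+O(M\eps),
\end{align*}
where the last line uses \eqref{h}. When these are inserted in Lemma \ref{lem3}, the two terms containing $\tau$ cancel. Since $4\eta=2B/A$, this proves \eqref{main} with $R=O(M\eps/m)$ on $\Omega$.

Off $\Omega$, the coverage still lies in $[0,1]$, so $R=O(1+M/m)$. Now $EM^2=O(1)$, and the Cauchy--Schwarz inequality with \eqref{eps} gives
\[
E|R|\le\frac Cm(E\eps^2)^{1/2}+CP(\Omega^c)+\frac Cm P(\Omega^c)^{1/2}=O(m^{-3/2}).
\]
Equation \eqref{mean} follows because $EZ^2=1$.

Finally, Lemma \ref{lem1} with $h=1$ gives $\hat A=A+O(\eps)$ and $\bar\beta(\hat A)=O(\eps)$ on $\Omega$. Substituting these estimators changes the explicit term in \eqref{main} by $O(M\eps/m)=O_p(m^{-3/2})$.
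\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{T2}}]
By C2, $\pi_*\asymp ma/(1+a)$, and $\rho_*$ and $\rho_*'$ are bounded on compact sets uniformly in $m$. So $\pi_*$ satisfies C3 with $\kappa=2$. The coefficient of $\rho_*-\rho$ in \eqref{mean} is positive and $\asymp m^{-1}$. This proves (i), (ii) and the equivalence in (iii). The last claim follows by bounded convergence from $\log\{\pi(A)/\pi_*(A)\}=\int_1^A(\rho-\rho_*)$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{T3}}]
In this proof only, $m$ and the data are fixed, and constants may depend on them. The quadratic form in $L$ lies between $0$ and $|y|^2/\min_jD_j$. Estimating the two determinants gives
\begin{equation}
L(a)\asymp(1+a)^{-(m-p)/2}.\label{Lsize}
\end{equation}
As $\pi_*\asymp a/(1+a)$, the product $\pi_*L$ is integrable exactly when $m-p>2$.
\end{proof}

\section{Appendix: Proof of lemmas}\label{appB}

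\begin{proof}[\textbf{Proof of Lemma \ref{lem1}}]
For $k\ge1$, the weights $(a+D_j)^{-k}$ are positive and nonincreasing in $j$. Summation by parts therefore gives
\begin{equation}
\Big|\frac1m\sum_j\frac{\zeta_j}{(a+D_j)^k}\Big|\le\frac{\eps}{(a+D_1)^k}\qquad\text{for all }a>0.\label{abel}
\end{equation}
By C2, $S\asymp m(1+a)^{-2}$, and the eigenvalues of $X^\top V^{-1}X$ are $\asymp m(1+a)^{-1}$. Hence, on all of $(0,\infty)$,
\begin{equation}
\bar\beta=O(\eps),\qquad r_j=O\Big(\frac{1+a}m\Big),\qquad 0\le\frac{h'}{hS}=O\Big(\frac{(1+a)^2}{ma}\Big).\label{glob}
\end{equation}
Since $\bar\beta$ minimizes the quadratic form in $L$, its derivative does not contribute to $L'$, and
\[
-2(\log L)'=\sum_j\frac{a+D_j-r_j-(y_j-x_j^\top\bar\beta)^2}{(a+D_j)^2}.
\]
Expanding the square, we get the exact formula
\begin{equation}
U=a-A-\frac1S\sum_j\frac{(y_j^2-A-D_j)-2y_jx_j^\top\bar\beta+(x_j^\top\bar\beta)^2+r_j}{(a+D_j)^2}-\frac{2h'}{hS}.\label{U}
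\end{equation}
By \eqref{abel} and \eqref{glob}, the sum divided by $S$ is $O(\eps(1+a))$. The final term $-2h'/(hS)$ is nonpositive, and it is $O(a/m)$ for $a\ge A/4$. For small $\eps_0$ this gives (ii), as well as the undifferentiated bounds in (i).

Differentiating an average $m^{-1}\sum_jc_j(a+D_j)^{-k}$ only multiplies it by $-k$ and raises $k$ by one. So, on $K$, its first three derivatives are $O(\eps)$ when $c_j=\zeta_j$, and $O(1)$ when the $c_j$ are bounded. Moreover, $S/m$ and $X^\top V^{-1}X/m$ have bounded inverses on $K$. The product rule, applied in turn to $\bar\beta$, $r_j$, $h'/(hS)$ and \eqref{U}, gives the rest of (i).

In particular, $U'\ge1/2$ on $K$ for small $\eps_0$. Together with (ii), this shows that $U$ has a single zero $t\in K$, at which it changes sign from negative to positive. Hence $t$ is the unique maximizer of $hL$, and (i) gives $t-A=O(\eps)$.
\end{proof}

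\begin{proof}[\textbf{Proof of Lemma \ref{lem2}}]
Normalize $\pi(1)=1$, so that $\pi\asymp1$ on $K$. Lemma \ref{lem1}(ii) with $h=1$ gives $(\log L)'\ge cm$ on $(0,A/2]$ and $(\log L)'\le-cm/a$ on $[2A,\infty)$. Hence
\[
\frac{L(a)}{L(A/3)}\le e^{-cmA/12}\quad(a\le A/4),\qquad
\frac{L(a)}{L(3A)}\le\Big(\frac{3A}a\Big)^{cm}\le\Big(\frac34\Big)^{cm-\kappa}\Big(\frac{3A}a\Big)^{\kappa}\quad(a\ge4A).
\]
Also, $L\ge L(A/3)$ on $[A/3,A/2]$ and $L\ge L(3A)$ on $[2A,3A]$, so both $L(A/3)$ and $L(3A)$ are $O(\int\pi L)$. Therefore
\[
w(a)\le Ce^{-c'm}(1+a)^{-\kappa}\pi(a)\qquad\text{for }a\le A/4\text{ and for }a\ge4A,
\]
and the lemma follows from C3.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{lem3}}]
The definitions give $(w/S)'=(\lambda-SU/2)\,w/S$. For $g\in C^1(K)$, we integrate $(2gw/S)'$ over $K$ and bound the boundary terms by Lemma \ref{lem2}:
\begin{equation}
\int_KUg\,w=\int_K\frac2S\,(g'+\lambda g)\,w+O\big(e^{-cm}\max_K|g|\big).\label{ibp}
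\end{equation}
By C2, C3 and Lemma \ref{lem1}(i), the functions $m/S$ and $\lambda$ and their first derivatives are bounded on $K$.

First take $g=U$. Then \eqref{ibp} gives $\int_KU^2w=O(m^{-1})=O(\eps^2)$. Put $\Delta(a)=\eps+|a-A|$. Since $\Delta\le|U|+O(\eps)$ on $K$, the Cauchy--Schwarz inequality yields
\begin{equation}
\int_K\Delta\,w=O(\eps).\label{conc}
\end{equation}

Next take $g=F/G$, where
\[
F(a)=\int_0^1f'\big(t+\xi(a-t)\big)\,d\xi,\qquad G(a)=\int_0^1U'\big(t+\xi(a-t)\big)\,d\xi\ge\tfrac12 .
\]
We have $f-f(t)=(a-t)F$ and, because $U(t)=0$, also $U=(a-t)G$. Hence $Ug=f-f(t)$. On $K$ we have $|a-t|=O(\Delta)$, and so
\[
F=f'(t)+O(M\Delta),\quad F'=\tfrac12f''(t)+O(M\Delta),\quad G=1+O(\eps),\quad G'=O(\eps).
\]
It follows that
\[
\frac2S\,(g'+\lambda g)=\frac{f''(t)+2\lambda(A)f'(t)}{S(A)}+O\Big(\frac{M\Delta}m\Big)\qquad\text{on }K.
\]
Insert this in \eqref{ibp} and use \eqref{conc}. By Lemma \ref{lem2}, the boundary terms and the complement of $K$ contribute $O(Me^{-cm})$, which is $O(M\eps/m)$. This proves the lemma.
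\end{proof}

\begin{remark}\textbf{[Priors with one derivative]}\label{rem:C1}
The bound on $\rho'$ was used only to replace $\rho(a)$ by $\rho(A)$, in Lemma \ref{lem3} and in the final substitution of $\hat A$. Suppose instead that $\rho$ is bounded and equicontinuous on compact sets, uniformly in $m$, as it is for any fixed positive $C^1$ prior. For each $\gamma>0$ we then have $|\rho(a)-\rho(A)|\le\gamma+C_\gamma|a-A|$ on $K$, and the same proof gives $E|R|\le C\gamma/m+C'_\gamma m^{-3/2}$. Thus Theorem \ref{T1} holds with remainders $o(m^{-1})$ and $o_p(m^{-1})$, and the uniqueness in Theorem \ref{T2} extends to this larger class.
\end{remark}

\end{document}
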